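\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\SUCB}{\textnormal{\texttt{SpectralUCB}}}
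\newcommand{\STS}{\textnormal{\texttt{SpectralTS}}}

\title{Spectral bandits by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a spectral bandit, the arms are the nodes of a graph and the mean rewards vary little along its edges. Koc\'ak, Munos, Kveton, Agrawal, and Valko proved that the regret of \SUCB{} after $T$ rounds is $\widetilde{\mathcal O}(d\sqrt T)$, where $d$ is the \emph{effective dimension} of the graph. We give a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions, with a bound smaller by a factor of $\sqrt2$. In every round, the squared estimation error changes by a convex combination of two scalar terms, so the confidence ellipsoid follows from the convexity of the exponential. The same convex weights then bound the regret. Neither a self-normalized inequality nor a mixture of martingales is needed. We also obtain a short proof of the regret bound of \STS.
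\end{abstract}

\section{Introduction}

\emph{A spectral bandit} is a bandit problem in which a graph tells the learner which arms have similar rewards. The model was introduced by \citet{valko2014} for recommendation problems that have far more items than rounds. In this regime, a useful regret bound cannot grow with the number of nodes $N$. The main theorem of \citet[Theorem~8]{kocak2020} gives such a bound for \SUCB, in terms of an effective dimension $d$ that is computed from the spectrum of the Laplacian.

Their proof imports two results from \citet{abbasi2011}: the self-normalized inequality for vector-valued martingales and the truncated elliptical potential lemma. It then bounds the regularization bias separately, and it relates the determinant of the design matrix to $d$ through four further lemmas.

We prove the theorem from scratch by following one number per round, the \emph{leverage} $u_t\in[0,1)$ of the arm that is played. Let $Z_t$ be the squared estimation error in the norm of the design matrix, $e_t$ the error of the predicted mean reward, $\varepsilon_t$ the noise, $\Delta_t$ the instantaneous regret, and $c$ the confidence parameter of the algorithm. The proof consists of three relations,
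\[
Z_{t+1}-Z_t=u_t\varepsilon_t^2+(1-u_t)(2e_t\varepsilon_t-e_t^2),
\qquad
\sum_{t\le T}u_t=\widetilde{\mathcal O}(d),
\qquad
\Delta_t^2\le4(1+c^2)u_t .
\]
The first is the expansion of a square, and by convexity it shows that $Z_t$ grows no faster than a multiple of $\sum_{s<t} u_s$. The second follows from Hadamard's inequality. The third, valid while $Z_t\le c^2$, is the average of the trivial and the optimistic bound on $\Delta_t^2$ with the weights $u_t$ and $1-u_t$.

The complete proof is in Sections~\ref{sec:prelim}--\ref{sec:ucb}. As a supplement, Section~\ref{sec:ts} reproves the regret bound of \STS{} \citep[Theorem~11]{kocak2020}. We do not revisit the lower bound or the elimination algorithm of that paper.

\section{Setting}

Consider a weighted undirected graph with $N$ nodes and $K$ connected components. Write its Laplacian as $\cL=\bQ\bLambda_\cL\bQ\tr$, with $\bQ$ orthogonal and $\bLambda_\cL$ diagonal. The feature vector $\bx_a\in\R^N$ of node $a$ is row $a$ of $\bQ$. The only property of the features that we use is $\|\bx_a\|_2\le1$.

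In round $t=1,\dots,T$, the learner selects a node $a_t$ and sees $r_t\eqdef\bx_{a_t}\tr\balpha+\varepsilon_t$, where $\balpha\in\R^N$ is fixed and unknown. Let $\cF_t$ be the $\sigma$-algebra of everything up to and including the choice of $a_t$. The noise is conditionally $R$-sub-Gaussian,
\begin{equation}\label{eq:subg}
\E\left[e^{s\varepsilon_t}\mid\cF_t\right]\le e^{R^2s^2/2}\qquad\text{for all }s\in\R.
\end{equation}
With $\bx_\star$ the feature vector of a best node, the instantaneous and the cumulative regret are
\[
\Delta_t\eqdef(\bx_\star-\bx_{a_t})\tr\balpha\qquad\text{and}\qquad R_T\eqdef\sum_{t=1}^T\Delta_t .
\]
For a positive definite matrix $\bA$, we write $\|\bx\|_\bA\eqdef\sqrt{\bx\tr\bA\bx}$ and denote its determinant by $|\bA|$.

\section{Related work}

The shortest earlier route to the theorem that we know is the analysis of \citet{abbasi2011}, as presented by \citet[Chapters~19 and~20]{lattimore2020}, followed by a bound on the determinant. Its core is the method of mixtures \citep{delapena2009}. One builds a supermartingale for every direction in $\R^N$, integrates this family against a Gaussian measure, and evaluates the $N$-dimensional integral. The refined confidence sets of \citet{flynn2023} also come from a multivariate Gaussian mixture.

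A second approach follows the error from one round to the next. Both the recursion for $Z_t$ and the bound on the sum of leverages by a log-determinant are classical in least-squares theory \citep{lai1982}. The recursion was used for bandits by \citet{dani2008} and \citet{zhou2021}, whose arguments are the closest to ours. For bounded noise, they treat the linear and the quadratic terms separately and apply Freedman's inequality inside an induction on the confidence event. \citet{jun2024} start from a related identity for online ridge regression. \citet{martinez2025} build a leverage-weighted supermartingale from an inequality of Pinelis. In the squared radii of Dani et al., Zhou et al., and Martinez-Taboada et al., the dimension term is multiplied by $\log(1/\delta)$, whereas \SUCB{} requires their sum. What we add is to read the recursion as a convex combination. This bounds both terms at once and yields the sum, with constants small enough for the algorithm as published.

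Hadamard's inequality is the standard way to bound a determinant by a water-filling problem \citep[Section~9.5]{cover2006}, and we claim no novelty for this step. \citet{kocak2020} credit Andr\'as Gy\"orgy with noticing that their effective dimension is related to the capacity of parallel Gaussian channels.

\paragraph{Thompson sampling}
The analysis of \STS{} by \citet{kocak2014,kocak2020} follows \citet{agrawal2013} and divides the arms into saturated and unsaturated ones. \citet{abeille2017} and \citet{janz2024} instead convert a constant probability of optimism directly into a regret bound. We use their principle, and shorten it by comparing the best arm with the \emph{mean} of the arm played. \citet{kitamura2026} review these analyses and study a modified perturbation, while we leave the algorithm unchanged.

\section{Spectral bandits}

Fix a regularization parameter $\lambda>0$ and let
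\[
\bLambda\eqdef\bLambda_\cL+\lambda\bI=\operatorname{diag}(\lambda_1,\dots,\lambda_N),
\]
so that $\min_i\lambda_i=\lambda$. Smoothness of the rewards on the graph is expressed by a known bound $\|\balpha\|_{\bLambda}\le C$. The graph enters the regret through the following quantity.

\begin{definition}[\citealp{kocak2020}]\label{def:d}
The \textbf{effective dimension} is
\[
d\eqdef\left\lceil\frac{\max\sum_{i=1}^N\log(1+t_i/\lambda_i)}{\log(1+T/(K\lambda))}\right\rceil,
\]
with the maximum over real $t_1,\dots,t_N\ge0$ that sum to $T$.
\end{definition}

We abbreviate
\[
\Gamma\eqdef d\log\left(1+\frac{T}{K\lambda}\right).
\]
Thus $d\ge1$, and $\Gamma$ is at least the maximum in Definition~\ref{def:d}.

\section{Algorithms}

We recall the two algorithms, with the parameters chosen by \citet{kocak2020}, and state their regret bounds. The proofs are in Section~\ref{sec:analysis}. Both algorithms take a confidence level $\delta\in(0,1)$ and maintain
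\[
\bV_t\eqdef\bLambda+\sum_{s<t}\bx_{a_s}\bx_{a_s}\tr
\qquad\text{and}\qquad
\widehat\balpha_t\eqdef\bV_t^{-1}\sum_{s<t}r_s\bx_{a_s}.
\]

\subsection{\SUCB}

In round $t$, \SUCB{} plays
\[
a_t\in\operatorname*{arg\,max}_a\left(\bx_a\tr\widehat\balpha_t+c\|\bx_a\|_{\bV_t^{-1}}\right),
\qquad\text{where}\quad
c\eqdef R\sqrt{2\Gamma+8\log(1/\delta)}+C .
\]

\begin{theorem}\label{thm:ucb}
Suppose that $\|\balpha\|_{\bLambda}\le C$ and that $|\bx_a\tr\balpha|\le1$ for every node $a$. With probability at least $1-\delta$, \SUCB{} satisfies
\[
R_T\le\left(2R\sqrt{2d\log\left(1+\frac{T}{K\lambda}\right)+8\log\frac1\delta}+2C+2\right)\sqrt{dT\log\left(1+\frac{T}{K\lambda}\right)} .
\]
In particular, $R_T=\widetilde{\mathcal O}(d\sqrt T)$.
\end{theorem}

\begin{remark}
Theorem~8 of \citet{kocak2020} is the same statement with $2dT$ in place of $dT$ under the last square root.
\end{remark}

\subsection{\STS}

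In round $t$, \STS{} draws $\bzeta_t\sim\mathcal N(0,v^2\bV_t^{-1})$, sets $\widetilde\balpha_t\eqdef\widehat\balpha_t+\bzeta_t$, and plays
\[
a_t\in\operatorname*{arg\,max}_a\bx_a\tr\widetilde\balpha_t,
\qquad\text{where}\quad
v\eqdef R\sqrt{3\Gamma+3d\log(1/\delta)}+C .
\]

\begin{theorem}\label{thm:ts}
Suppose that $\|\balpha\|_{\bLambda}\le C$, and let $g\eqdef v\sqrt{4\log(TN)}+R\sqrt{\Gamma+d\log(T^2/\delta)}+C$. With probability at least $1-\delta$, \STS{} satisfies
\[
R_T\le54g\sqrt{\frac{2+2\lambda}{\lambda}\,dT\log\left(1+\frac{T}{K\lambda}\right)}+\frac{78g}{\sqrt\lambda}\sqrt{2T\log\frac2\delta}.
\]
\end{theorem}

\begin{remark}
This implies Theorem~11 of \citet{kocak2020}. That bound has the same $g$, the constant $44e\sqrt\pi>200$ in place of both $54$ and $78$, and two further nonnegative terms.
\end{remark}

\section{Analysis}\label{sec:analysis}

We begin with the leverage and two classical inequalities (Section~\ref{sec:prelim}). We then bound the estimation error by the sum of the leverages (Section~\ref{sec:conf}) and this sum by $\Gamma$ (Section~\ref{sec:effd}). The two theorems follow in Sections~\ref{sec:ucb} and~\ref{sec:ts}.

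\subsection{Preliminaries}\label{sec:prelim}

\emph{Ville's inequality} says that a nonnegative supermartingale $(M_t)_{t\le T}$ satisfies $\Prob(\max_tM_t\ge m)\le\E[M_1]/m$ for $m>0$. It is Markov's inequality for the process stopped on reaching $m$. \emph{Hadamard's inequality} says that $|\bA|\le\prod_iA_{ii}$ for positive definite $\bA$. It is the AM--GM inequality for the eigenvalues of the matrix $(A_{ij}/\sqrt{A_{ii}A_{jj}})_{ij}$.

Define the width and the leverage of the arm played in round $t$ by
\[
w_t\eqdef\|\bx_{a_t}\|_{\bV_t^{-1}}\qquad\text{and}\qquad u_t\eqdef\frac{w_t^2}{1+w_t^2}\in[0,1).
\]
The matrix $\bV_{t+1}\bV_t^{-1}=\bI+\bx_{a_t}\bx_{a_t}\tr\bV_t^{-1}$ multiplies $\bx_{a_t}$ by $1+w_t^2$, and its remaining eigenvalues equal $1$. Hence $\bV_{t+1}^{-1}\bx_{a_t}=\bV_t^{-1}\bx_{a_t}/(1+w_t^2)$, and
\begin{equation}\label{eq:lev}
\|\bx_{a_t}\|^2_{\bV_{t+1}^{-1}}=u_t,
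\qquad
\frac{|\bV_{t+1}|}{|\bV_t|}=1+w_t^2=\frac1{1-u_t}\ge e^{u_t}.
\end{equation}

\subsection{Confidence ellipsoid}\label{sec:conf}

Let $\btheta_t\eqdef\widehat\balpha_t-\balpha$ and $Z_t\eqdef\|\btheta_t\|_{\bV_t}^2$, so that $Z_1=\|\balpha\|_{\bLambda}^2\le C^2$. The next two lemmas hold however the arms are chosen.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for all $t\le T$,
\[
Z_t\le C^2+2R^2\sum_{s<t}u_s+4R^2\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Let $e_t\eqdef\bx_{a_t}\tr\btheta_t$. Since $\bV_t\btheta_t=\sum_{s<t}\varepsilon_s\bx_{a_s}-\bLambda\balpha$, we have
\[
\bV_{t+1}\btheta_{t+1}=\bV_t\btheta_t+\varepsilon_t\bx_{a_t}=\bV_{t+1}\btheta_t+(\varepsilon_t-e_t)\bx_{a_t}.
\]
Take the squared $\bV_{t+1}^{-1}$-norm of both ends. By \eqref{eq:lev}, this gives $Z_{t+1}=(Z_t+e_t^2)+2e_t(\varepsilon_t-e_t)+u_t(\varepsilon_t-e_t)^2$, that is,
\begin{equation}\label{eq:key}
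Z_{t+1}-Z_t=u_t\,\varepsilon_t^2+(1-u_t)\,(2e_t\varepsilon_t-e_t^2).
\end{equation}
If $R=0$, the noise vanishes, $Z_t$ is nonincreasing, and we are done. Otherwise, condition on $\cF_t$, which fixes $Z_t$, $u_t$, and $e_t$. With $\gamma$ an independent standard Gaussian, \eqref{eq:subg} gives
\[
\E\,e^{\varepsilon_t^2/(4R^2)}=\E\,e^{\gamma\varepsilon_t/(\sqrt2R)}\le\E\,e^{\gamma^2/4}=\sqrt2
\qquad\text{and}\qquad
\E\,e^{(2e_t\varepsilon_t-e_t^2)/(4R^2)}\le e^{-e_t^2/(8R^2)}\le1 .
\]
(The first bound is a textbook one, see \citealp[Theorem~2.6]{wainwright2019}.) By \eqref{eq:key} and the convexity of the exponential,
\[
\E\left[e^{(Z_{t+1}-Z_t)/(4R^2)}\,\middle|\,\cF_t\right]\le\sqrt2\,u_t+(1-u_t)\le e^{u_t/2}.
\]
Therefore
\begin{equation}\label{eq:M}
M_t\eqdef\exp\left(\frac{Z_t}{4R^2}-\frac12\sum_{s<t}u_s\right)
\end{equation}
is a supermartingale. By Ville's inequality, $\max_{t\le T}M_t\le M_1/\delta$ with probability at least $1-\delta$. Taking logarithms proves the claim.
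\end{proof}

\subsection{Effective dimension}\label{sec:effd}

\begin{lemma}\label{lem:sum}
For every sequence of arms, $\sum_{t=1}^Tu_t\le\Gamma$.
\end{lemma}

\begin{proof}
The diagonal entries of $\bV_{T+1}$ are $\lambda_i+t_i$, where the numbers $t_i\eqdef\sum_{s\le T}(\bx_{a_s})_i^2$ are nonnegative and sum to at most $T$. By \eqref{eq:lev} and Hadamard's inequality,
\[
\sum_{t=1}^Tu_t\le\log\frac{|\bV_{T+1}|}{|\bLambda|}\le\sum_{i=1}^N\log\left(1+\frac{t_i}{\lambda_i}\right).
\]
The right-hand side increases in each $t_i$, so it is at most $\Gamma$ by Definition~\ref{def:d}.
\end{proof}

\begin{remark}
\citet{kocak2020} derive this determinant bound from their Lemma~22, which asserts that the determinant is largest when all vectors lie along the coordinate axes. That assertion can fail. For $\bLambda=\bI$ in $\R^2$, three unit vectors at angles of $120^\circ$ give the determinant $25/4$, while three vectors along the axes give at most $6$. The proof above shows that the determinant bound itself is correct.
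\end{remark}

\subsection{Regret bound of \SUCB}\label{sec:ucb}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
By Lemmas~\ref{lem:conf} and~\ref{lem:sum}, with probability at least $1-\delta$, for all $t\le T$,
\[
Z_t\le C^2+2R^2\Gamma+4R^2\log(1/\delta)\le c^2 .
\]
On this event, $|\bx_a\tr\btheta_t|\le c\|\bx_a\|_{\bV_t^{-1}}$ for every $a$ by the Cauchy--Schwarz inequality. The choice of $a_t$ then gives
\[
\bx_\star\tr\balpha\le\bx_\star\tr\widehat\balpha_t+c\|\bx_\star\|_{\bV_t^{-1}}\le\bx_{a_t}\tr\widehat\balpha_t+cw_t\le\bx_{a_t}\tr\balpha+2cw_t .
\]
So $0\le\Delta_t\le2cw_t$, and $\Delta_t\le2$ by assumption. We average the squares of these two bounds and use $(1-u_t)w_t^2=u_t$ to get
\[
\Delta_t^2\le u_t\cdot4+(1-u_t)\cdot4c^2w_t^2=4(1+c^2)u_t .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sum},
\[
R_T\le\sqrt{T\sum_{t=1}^T\Delta_t^2}\le2\sqrt{(1+c^2)T\Gamma}\le(2c+2)\sqrt{T\Gamma}.\qedhere
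\]
\end{proof}

\begin{remark}
Even with Hadamard's inequality in hand, the standard analysis integrates a family of supermartingales over $\R^N$, bounds the bias through the monotonicity of the matrix inverse, and truncates the widths. None of these steps occurs here. The price is a factor of $2$ in the noise term of the squared radius, which the method of mixtures bounds by $R^2(\Gamma+2\log(1/\delta))$. The parameter $c$ of \SUCB{} already covers this factor.
\end{remark}

\subsection{Regret bound of \STS}\label{sec:ts}

Let $\E_t$ denote the expectation given rounds $1,\dots,t-1$, before $\bzeta_t$ is drawn. We assume $N\ge2$, since otherwise the regret is zero. The idea is to look at the advantage of the played arm over the mean arm under the sampled parameter. This advantage is never negative, and with constant probability it is at least the expected regret.

\begin{lemma}\label{lem:ts}
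If $Z_t\le4v^2$, then $\E_t\Delta_t\le54g\sqrt{\E_tw_t^2}$.
\end{lemma}

\begin{proof}
Let $\overline\bx\eqdef\E_t\bx_{a_t}$ and $\by\eqdef\bx_\star-\overline\bx$, so that $\E_t\Delta_t=\by\tr\balpha\ge0$. Put $X\eqdef(\bx_{a_t}-\overline\bx)\tr\widetilde\balpha_t$. The played arm maximizes $\bx\tr\widetilde\balpha_t$ over the convex hull of the features. Hence $X\ge0$ and
\[
X\ge\by\tr\widetilde\balpha_t=\by\tr\balpha+\by\tr\btheta_t+\by\tr\bzeta_t\ge\E_t\Delta_t-2v\|\by\|_{\bV_t^{-1}}+\by\tr\bzeta_t .
\]
The last term is a centered Gaussian with standard deviation $v\|\by\|_{\bV_t^{-1}}$, and a standard Gaussian exceeds $2$ with probability $0.02275\ldots>1/44$. So $X\ge\E_t\Delta_t$ with conditional probability at least $1/44$. Since $\bx_{a_t}-\overline\bx$ and $\bzeta_t$ are both centered, we get
\[
\E_t\Delta_t\le44\,\E_tX=44\,\E_t\left[\bx_{a_t}\tr\bzeta_t\right].
\]
Write $\bx_a\tr\bzeta_t=v\|\bx_a\|_{\bV_t^{-1}}\gamma_a$, where each $\gamma_a$ is a standard Gaussian. By Jensen's inequality,
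\[
\E_t\max_a\gamma_a^2\le4\log\sum_a\E_te^{\gamma_a^2/4}=4\log(\sqrt2N)\le6\log N .
\]
The Cauchy--Schwarz inequality now gives
\[
\E_t\left[\bx_{a_t}\tr\bzeta_t\right]\le v\sqrt{6\log N}\sqrt{\E_tw_t^2}\le\sqrt{3/2}\,g\sqrt{\E_tw_t^2},
\]
and $44\sqrt{3/2}<54$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Let $L\eqdef\log(3/\delta)$. We claim that each of the following fails with probability at most $\delta/3$:
\[
\text{(a) }\max_{t\le T}Z_t\le4v^2,
\qquad
\text{(b) }R_T\le\sum_{t=1}^T\E_t\Delta_t+C\sqrt{\frac{2TL}{\lambda}},
\qquad
\text{(c) }\sum_{t=1}^T\E_tw_t^2\le2\sum_{t=1}^Tw_t^2+\frac{2L}\lambda .
\]

(a) If $R=0$, then $Z_t\le C^2$ by \eqref{eq:key}. Otherwise, let $z\eqdef C^2/(4R^2)+\Gamma/2+\log(1/\delta)$ and note that $3z\le v^2/R^2$. By \eqref{eq:M} and Lemma~\ref{lem:sum}, the supermartingale $e^{\Gamma/2}M_t-1$ is at least $e^{Z_t/(4R^2)}-1\ge0$. Its initial value is at most $\delta e^z-1$. By Ville's inequality, (a) fails with probability at most
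\[
\frac{\delta e^z-1}{e^{3z}-1}\le\frac{\delta(e^z-1)}{3(e^z-1)}=\frac\delta3 .
\]

(b) The Azuma--Hoeffding inequality says that adapted variables $Y_t\in[0,b]$ satisfy $\sum_{t\le T}(Y_t-\E_tY_t)\le b\sqrt{TL/2}$ with probability at least $1-e^{-L}$. It applies to $Y_t=\Delta_t$ with $b=2C/\sqrt\lambda$, because $|\bx_a\tr\balpha|\le\|\balpha\|_2\le C/\sqrt\lambda$.

(c) We have $\lambda w_t^2\in[0,1]$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\E_t\exp(\frac\lambda2\E_tw_t^2-\lambda w_t^2)\le1$. The product of these exponentials over $t\le T$ has mean at most $1$, and Markov's inequality gives (c).

Suppose now that (a), (b), and (c) hold. Since $w_t^2=(1+w_t^2)u_t\le(1+1/\lambda)u_t$, Lemma~\ref{lem:sum} gives $\sum_tw_t^2\le(1+1/\lambda)\Gamma$. By Lemma~\ref{lem:ts}, the Cauchy--Schwarz inequality, and $C\le g$,
\[
R_T\le54g\sqrt{T\sum_{t=1}^T\E_tw_t^2}+C\sqrt{\frac{2TL}\lambda}
\le54g\sqrt{\frac{2+2\lambda}\lambda\,T\Gamma}+55g\sqrt{\frac{2TL}\lambda}.
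\]
It remains to use $L\le2\log(2/\delta)$ and $55\sqrt2<78$.
\end{proof}

\section{Conclusion}

We proved the regret bound of \SUCB, with a smaller constant, from the identity \eqref{eq:key}, convexity, and the inequalities of Ville and Hadamard. The leverage controls both the growth of the estimation error and the regret, and the graph is used only to bound the sum of the leverages. Together with a comparison to the mean arm, the same two lemmas give the regret bound of \STS.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{Neural Information Processing Systems}, 2011.

\bibitem[Abeille and Lazaric(2017)]{abeille2017}
M.~Abeille and A.~Lazaric.
Linear Thompson sampling revisited.
\emph{Electronic Journal of Statistics}, 11:5165--5197, 2017.

\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
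S.~Agrawal and N.~Goyal.
Thompson sampling for contextual bandits with linear payoffs.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Dani et~al.(2008)]{dani2008}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback.
In \emph{Conference on Learning Theory}, 2008.

\bibitem[de~la Pe\~na et~al.(2009)]{delapena2009}
V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao.
\emph{Self-Normalized Processes: Limit Theory and Statistical Applications}. Springer, 2009.

\bibitem[Flynn et~al.(2023)]{flynn2023}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters.
Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures.
In \emph{Neural Information Processing Systems}, 2023.

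\bibitem[Janz et~al.(2024)]{janz2024}
D.~Janz, A.~E. Litvak, and Cs.~Szepesv\'ari.
Ensemble sampling for linear bandits: Small ensembles suffice.
In \emph{Neural Information Processing Systems}, 2024.

\bibitem[Jun and Kim(2024)]{jun2024}
K.-S. Jun and J.~Kim.
Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization.
arXiv:2402.07341, 2024.

\bibitem[Kitamura et~al.(2026)]{kitamura2026}
T.~Kitamura, S.~Liu, and Cs.~Szepesv\'ari.
Randomized exploration for linear bandits via absolute perturbations.
arXiv:2606.28616, 2026.

\bibitem[Koc\'ak et~al.(2014)]{kocak2014}
T.~Koc\'ak, M.~Valko, R.~Munos, and S.~Agrawal.
Spectral Thompson sampling.
In \emph{AAAI Conference on Artificial Intelligence}, 2014.

\bibitem[Koc\'ak et~al.(2020)]{kocak2020}
T.~Koc\'ak, R.~Munos, B.~Kveton, S.~Agrawal, and M.~Valko.
Spectral bandits.
\emph{Journal of Machine Learning Research}, 21:1--44, 2020. Also arXiv:2604.25272.

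\bibitem[Lai and Wei(1982)]{lai1982}
T.~L. Lai and C.~Z. Wei.
Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems.
\emph{Annals of Statistics}, 10(1):154--166, 1982.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and Cs.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Martinez-Taboada et~al.(2025)]{martinez2025}
D.~Martinez-Taboada, T.~Gonzalez, and A.~Ramdas.
Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity.
arXiv:2511.03606, 2025.

\bibitem[Valko et~al.(2014)]{valko2014}
M.~Valko, R.~Munos, B.~Kveton, and T.~Koc\'ak.
Spectral bandits for smooth graph functions.
In \emph{International Conference on Machine Learning}, 2014.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

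\bibitem[Zhou et~al.(2021)]{zhou2021}
D.~Zhou, Q.~Gu, and Cs.~Szepesv\'ari.
Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes.
In \emph{Conference on Learning Theory}, 2021.

\end{thebibliography}
\end{document}
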